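# A Short Proof of the Tight Bounds for Learning RUMs from Small Slates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Random Utility Model (RUM) describes a population by a random ranking of $n$ items. A user who is shown a slate of items picks the one ranked highest. Chierichetti, Giacchini, Kumar, Panconesi, and Tomkins proved that $\Theta(\sqrt n)$ is the slate size at which the choices on all slates become predictable. Their proof imports both directions from results on the approximate degree of AND.

We prove both directions from scratch, with the same dependence on the error and with explicit constants. The upper bound is one application of Taylor's theorem and one of Jensen's formula, and constructs no approximating polynomial. The lower bound is an explicit pair of RUMs that agree on small slates because $(1-x)^2-(1-2x)=x^2$.

## 1 Introduction

A shopper compares a few products on a shelf, and a traveler compares a few hotels on a page. Neither sees the whole catalog. Records of such choices concern small sets of items, called *slates*, and one would like to know what they imply about larger ones.

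Chierichetti et al. [2024] answered this question for RUMs on $n$ items with a pair of theorems. Slates of size $O(\sqrt{n\ln(1/\epsilon)})$ determine every winning probability to within $\epsilon$ (their Theorem 3). On the other hand, two RUMs can agree on all slates of size up to $\Omega(\sqrt{\epsilon n})$ and yet differ by more than $1-\epsilon$ on the full slate (their Theorem 12).

**Our contributions.** We give short, self-contained proofs of these two theorems at full strength, with constants $5$ and $1/4$ respectively (Theorems 4 and 8). The whole argument consists of a counting observation, two lemmas of a few lines each, and the proofs of the two theorems.

We also record two by-products. Slates of size $O(\sqrt{n\ln(1/\epsilon)})$ suffice even for $\ell_1$-error $\epsilon$, where Chierichetti et al. use size $O(\sqrt{n\ln(n/\epsilon)})$. Moreover, the upper bound still yields a prediction algorithm running in time $n^{O(\sqrt{n\ln(1/\epsilon)})}$.

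**Overview of techniques.** Small slates reveal the low moments of the rank of an item. If two RUMs share these moments, the difference of the two generating functions of the rank is small on an arc of the unit circle. By Jensen's formula it is then small at the origin, where it equals the difference of the winning probabilities.

For the lower bound, we demote an item from first place to second. Against $j$ opponents this lowers its winning probability by $j/(n-1)$. We then exhibit two random utilities for the item whose winning probabilities differ by exactly $j/(8k^2)$ for every $j\le k$. Using these utilities with probability $O(k^2/n)$ cancels the effect of the demotion.

**Related work.** The upper bound is an instance of approximate inclusion–exclusion. A single Chebyshev polynomial gives the weaker size $O(\sqrt n\ln(1/\epsilon))$ [Linial and Nisan, 1990], which was improved by Kahn et al. [1996]. For the sharp bound, Chierichetti et al. rely on Sherstov [2008] and on a polynomial obtained from quantum search [Buhrman et al., 1999]. Classical constructions of such a polynomial appear in Borwein et al. [1999, Lemma 5.7] and Sherstov [2018].

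The shortest construction we know is in Gao and Gao [2026, Lemma 5.1]. It places zeros at the first few integers, multiplies by one Chebyshev polynomial for each dyadic scale, and balances the growth of the first factor against the decay of the others. Our proof replaces the construction and its analysis by the integral $\int_0^1\ln x\,dx=-1$.

Up to constants, the statement of our Lemma 3 is a known bound on the multiplicity of a zero at $1$. See Erdélyi [2014, Theorem 2.2], who proves it through the polynomial of Borwein et al. and traces the subject back to Schur. Passing from an arc to the center of the disk is also a classical device. In trace reconstruction, De et al. [2017] do it with Jensen's formula and Nazarov and Peres [2017] with a product of rotations, both following Borwein and Erdélyi [1997]. Our point is that this device, together with Taylor's theorem, already gives the sharp bound.

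For the lower bound, Chierichetti et al. combine Bun and Thaler [2015, Proposition 14] with the duality of Bogdanov et al. [2016], and then convert distributions on bit strings into RUMs. The underlying degree bound can be proved by Markov's inequality for polynomials [Nisan and Szegedy, 1994], or by alternating weights on multiples of the squares [Špalek, 2008, Bun and Thaler, 2015]. A short Fourier construction of Bogdanov et al. [2019] gives order $\epsilon\sqrt n$ in this regime, rather than $\sqrt{\epsilon n}$.

Gao and Gao [2026, Proposition 4.1] verify the weights on the squares by a brief finite-difference argument and, as we do, use mixtures of independent trials. Our saving is therefore smaller on this side: there are no signed weights to derive, bound, or split into two distributions. The idea of expressing derivatives of trigonometric polynomials through the Fejér kernel, which lies behind our Lemma 7, goes back to Riesz [1914].

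**Organization.** Section 2 fixes notation. Section 3 proves the upper bound, Section 4 turns it into an algorithm, and Section 5 proves the lower bound. Sections 3.1 and 4 are not needed for the two main theorems.

## 2 Background

Write $[n]=\{1,\dots,n\}$, and let $\binom Tj$ be the family of $j$-element subsets of $T$. A *trigonometric polynomial of degree at most $k$* is a complex linear combination of the functions $e^{im\theta}$ with $m\in\mathbb Z$ and $|m|\le k$.

**Random utility models.** Any non-empty $S\subseteq[n]$ is called a *slate*.

**Definition 1** (RUM). *A RUM $R$ on $[n]$ is a probability distribution over the rankings of $[n]$. For $s\in S$, the* winning probability *$R_S(s)$ is the probability that $s$ is ranked above all other items of $S$. These numbers form the* winning distribution *$R_S$.*

Random utilities that are almost surely distinct define a RUM, by sorting the items in decreasing order of utility.

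**Two facts from analysis.** The first is Taylor's theorem. If a smooth $\varphi:\mathbb R\to\mathbb C$ has $\varphi^{(j)}(0)=0$ for $0\le j<k$ and $|\varphi^{(k)}|\le M$ everywhere, then $|\varphi(\theta)|\le M|\theta|^k/k!$.

The second is the inequality given by Jensen's formula. Every complex polynomial $f$ with $f(0)\ne0$ satisfies

$$\ln|f(0)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|f(e^{i\theta})|\,d\theta. \tag{1}$$

This follows by factoring $f$, since the mean of $\ln|z-\alpha|$ over the unit circle is $\ln\max\{1,|\alpha|\}\ge\ln|\alpha|$.

## 3 Uniform approximation from small slates

We first note what small slates say about the rank of an item.

**Observation 2.** *Let $R$ be a RUM on $[n]$, let $s\in[n]$, and let $T\subseteq[n]\setminus\{s\}$ have size $t$. Let $X$ be the number of items of $T$ ranked above $s$. Then $\Pr[X=0]=R_{T\cup\{s\}}(s)$, and for every $j\ge0$,*

$$\mathrm E\binom{t-X}{j}=\sum_{S\in\binom Tj}R_{S\cup\{s\}}(s).$$

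*In particular, the values $R_{S\cup\{s\}}(s)$ with $S\subseteq T$ and $|S|<k$ determine $\mathrm E[X^j]$ for all $j<k$.*

*Proof.* The item $s$ wins in $T\cup\{s\}$ exactly when $X=0$. Both sides of the identity are the expected number of $j$-subsets of $T$ lying entirely below $s$. Finally, $\binom{t-x}{j}$ has degree exactly $j$ in $x$, so these polynomials, for $j<k$, span all polynomials of degree less than $k$. □

The next lemma shows that low moments nearly determine the mass at zero.

**Lemma 3.** *Let $1\le k\le t$ be integers. Let $X,Y$ be random variables with values in $\{0,\dots,t\}$ such that $\mathrm E[X^j]=\mathrm E[Y^j]$ for $0\le j<k$. Then*

$$\big|\Pr[X=0]-\Pr[Y=0]\big|\le2\exp\left(-\frac{k^2}{\pi e\,t}\right).$$

*Proof.* Consider the polynomial $f(z)=\frac12\left(\mathrm E[z^X]-\mathrm E[z^Y]\right)$. The quantity to be bounded is $2|f(0)|$, so we may assume $f(0)\neq0$. The $j$th derivative of $\theta\mapsto f(e^{i\theta})$ is

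$$\frac{i^j}2\left(\mathrm E[X^je^{i\theta X}]-\mathrm E[Y^je^{i\theta Y}]\right).$$

It has modulus at most $t^j$, and it vanishes at $\theta=0$ when $j<k$. By Taylor's theorem,

$$|f(e^{i\theta})|\le\min\left\{1,\ \frac{|t\theta|^k}{k!}\right\}. \tag{2}$$

Since $k!\ge(k/e)^k$, the second term is at most $(|\theta|/a)^k$, where $a=k/(et)<\pi$. In (1), use this bound for $|\theta|\le a$ and the bound $1$ elsewhere:

$$\ln|f(0)|\le\frac k\pi\int_0^a\ln\frac\theta a\,d\theta=-\frac{ka}\pi=-\frac{k^2}{\pi e\,t}. \tag{3}$$

This is the claim. □

**Theorem 4** (Upper bound). *Let $P,Q$ be RUMs on $[n]$, and let $s\in[n]$, $T\subseteq[n]\setminus\{s\}$, and $0<\epsilon\le1/2$. Suppose that $P_{S\cup\{s\}}(s)=Q_{S\cup\{s\}}(s)$ for every $S\subseteq T$ with $|S|\le5\sqrt{|T|\ln(1/\epsilon)}$. Then*

$$\left|P_{T\cup\{s\}}(s)-Q_{T\cup\{s\}}(s)\right|\le\epsilon.$$

*Proof.* Put $t=|T|$ and $k=\lfloor5\sqrt{t\ln(1/\epsilon)}\rfloor+1$, so that the hypothesis covers all $S\subseteq T$ with $|S|<k$. If $k>t$, take $S=T$.

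Otherwise, let $X$ and $Y$ count the items of $T$ ranked above $s$ under $P$ and $Q$, respectively. By Observation 2 their moments of order less than $k$ agree. Lemma 3 bounds the difference of the winning probabilities by $2\epsilon^{25/(\pi e)}\le2\epsilon^2\le\epsilon$. □

*Remark.* Even (1) can be avoided, at the cost of a constant, by the rotation trick of Nazarov and Peres [2017]. Let $N=\lceil e\pi/a\rceil\le25t/k$ and $F(z)=\prod_{\omega^N=1}f(\omega z)$. If $|z|=1$, one of the points $\omega z$ is within angle $a/e$ of $1$, so (2) gives $|F(z)|\le e^{-k}$. The mean of $F$ over the circle is $F(0)=f(0)^N$. Hence $|f(0)|\le e^{-k^2/(25t)}$.

### 3.1 Approximation in $\ell_1$

The same computation controls a whole winning distribution. Only here do we use Bernstein's inequality: a trigonometric polynomial $\tau$ of degree at most $d$ satisfies $\max|\tau'|\le d\max|\tau|$. Up to constants, the polynomial estimate in the next proof also follows from Borwein et al. [1999]. Working on a curve tangent to the unit circle is an idea found in De et al. [2017].

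**Theorem 5** (Upper bound in $\ell_1$). *Let $k\ge1$ be an integer, and let $P,Q$ be RUMs with $P_S=Q_S$ for all slates of size at most $k$. Then every slate $T$ satisfies*

$$|P_T-Q_T|_1\le16\exp\left(-\frac{k^2}{2\pi e\,|T|}\right).$$

*Proof.* Let $t=|T|$; we may assume $k<t$. For $s\in T$, let $X_s$ count the items of $T$ ranked above $s$. Put $U=\{s\in T: P_T(s)>Q_T(s)\}$ and

$$g(z)=\sum_{s\in U}\left(\mathrm E_P[z^{X_s}]-\mathrm E_Q[z^{X_s}]\right).$$

Then $g(0)=\frac12|P_T-Q_T|_1$, and Observation 2 gives $g^{(j)}(1)=0$ for $j<k$. For each $r$, the events $X_s=r$ with $s\in T$ are disjoint, so the coefficients of $g$ lie in $[-1,1]$. Thus $|g(z)|\le1/(1-|z|)\le2/(1-|z|^2)$ for $|z|<1$.

Now let

$$f(w)=\frac{(1-w)^2}{8}\,g\!\left(\frac{w(1+w)}2\right).$$

For $|w|=1$ we have $1-|w(1+w)/2|^2=|1-w|^2/4$, and hence $|f(w)|\le1$. Also, $f$ has degree at most $2t$ and vanishes to order at least $k$ at $1$. By Bernstein's inequality, the $k$th derivative of $\theta\mapsto f(e^{i\theta})$ has modulus at most $(2t)^k$. So (2), and therefore (3), hold with $2t$ in place of $t$. Since $f(0)=\frac1{16}|P_T-Q_T|_1$, the theorem follows. □

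## 4 A reconstruction algorithm

Lemma 3 says that any distribution with the right low moments gives a good prediction, and a small linear program finds one. Assume an oracle that returns the exact winning distribution of a slate, as rationals of polynomial bit length.

**Corollary 6** (Prediction algorithm). *Let $R$ be a RUM on $[n]$, and let $s\in[n]$, $T\subseteq[n]\setminus\{s\}$, and $0<\epsilon\le1/2$. Put $k=\lfloor5\sqrt{|T|\ln(1/\epsilon)}\rfloor+1$. Then $R_{T\cup\{s\}}(s)$ can be computed to within $\epsilon$ in time $n^{O(k)}$, by querying only slates of size at most $k$.*

*Proof.* Let $t=|T|$. If $k>t$, query $T\cup\{s\}$. Otherwise, find $y_0,\dots,y_t\ge0$ such that

$$\sum_{r=0}^t\binom{t-r}{j}y_r=\sum_{S\in\binom Tj}R_{S\cup\{s\}}(s)\qquad(0\le j<k),$$

and output $y_0$. Writing down and solving this program takes time $n^{O(k)}$.

The law of the variable $X$ in Observation 2 is a solution. Every solution is a probability distribution, by the equation for $j=0$, and shares with $X$ its moments of order less than $k$. Lemma 3 now bounds the error by $\epsilon$, as in Theorem 4. □

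## 5 Lower bound

Fix an integer $k\ge1$. Let $\Theta$ and $\Theta'$ be independent angles in $[-\pi,\pi]$, each with the Fejér density

$$\frac1{4\pi k}\left|\sum_{r=1}^{2k}e^{ir\theta}\right|^2=\frac1{2\pi}\sum_{|m|\le2k}\left(1-\frac{|m|}{2k}\right)e^{im\theta}.$$

The left side is non-negative. The right side, obtained by expanding the square, shows that the total mass is $1$ and that $\mathrm E[e^{im\Theta}]=1-\frac{|m|}{2k}$ for all integers $|m|\le2k$.

**Lemma 7.** *Every trigonometric polynomial $\tau$ of degree at most $k$ satisfies*

$$\mathrm E[\tau(\Theta+\Theta')]-\mathrm E[\tau(2\Theta)]=-\frac{\tau''(0)}{4k^2}.$$

*Proof.* By linearity, take $\tau(\theta)=e^{im\theta}$ with $|m|\le k$. With $x=|m|/(2k)$, the left side is $(1-x)^2-(1-2x)$ and the right side is $x^2$. □

**Theorem 8** (Lower bound). *For every $n\ge2$ and every $\epsilon\in(0,1)$, there are RUMs $A,B$ on $[n]$ such that:*

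*(i) $A_S=B_S$ for every slate $S$ with $|S|\le\frac14\sqrt{(n-1)\epsilon}$;*

*(ii) $A_{[n]}(n)-B_{[n]}(n)>1-\epsilon$.*

*Proof.* Put $t=n-1$ and $k=\lfloor\frac14\sqrt{t\epsilon}\rfloor$. If $k=0$, then (i) is vacuous, and we let $A$ rank $n$ first and $B$ rank it last. So assume $k\ge1$, and set

$$\eta=\frac{8k^2}{t+8k^2},\qquad\text{so that}\qquad\frac{\eta}{8k^2}=\frac{1-\eta}{t}.$$

In both RUMs, the items $1,\dots,t$ receive independent uniform utilities in $[-1,1]$ and are sorted accordingly. Item $n$ is then inserted as follows, using independent randomness.

| | with probability $1-\eta$ | with probability $\eta$ |
|---|---|---|
| RUM $A$ | it is placed first | it receives utility $\cos(2\Theta)$ |
| RUM $B$ | it is placed second | it receives utility $\cos(\Theta+\Theta')$ |

Ties have probability zero. We have $A_{[n]}(n)\ge1-\eta$ and $B_{[n]}(n)\le\eta$. Since $2\eta<16k^2/t\le\epsilon$, this proves (ii).

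For (i), note that both RUMs are invariant under relabeling the items $1,\dots,t$. Hence a slate without $n$ has a uniform winner, and in a slate with $n$ the other items share equally the probability that $n$ loses. It therefore suffices to show that $A_S(n)=B_S(n)$ when $S$ consists of $n$ and $j\le k$ other items.

If $n$ is placed first, it wins. If it is placed second, it loses exactly when the top item belongs to $S$, which has probability $j/t$. If it has utility $\cos\theta$, it wins with probability

$$\tau(\theta)=\left(\frac{1+\cos\theta}2\right)^j.$$

This is a trigonometric polynomial of degree $j\le k$ with $\tau''(0)=-j/2$. By Lemma 7,

$$B_S(n)-A_S(n)=-(1-\eta)\,\frac jt+\eta\,\frac j{8k^2}=0.\qquad\square$$

A predictor that sees only the slates in (i) receives the same data from $A$ and $B$. On one of the two, its expected error for item $n$ in the full slate exceeds $(1-\epsilon)/2$. Together with Theorem 4, this shows that $\Theta(\sqrt n)$ is the required slate size for every fixed error in $(0,1/2)$.

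## 6 Conclusions

Both sides of the $\sqrt n$ threshold follow from short computations with characteristic functions, without Chebyshev polynomials, quantum algorithms, or linear programming duality. We did not optimize the constants.

Chierichetti et al. [2024] also give sample-based algorithms whose query time improves as the slates grow. Those results use a polynomial approximation of AND with small coefficients, and we have not reproved them. It would be interesting to obtain that trade-off by an equally short argument.
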